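\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\ent}{\mathfrak h}
\newcommand{\Rsh}{R_{\mathrm{sh}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\begin{center}
{\bf\large Minimax Estimation of a Large Dimensional Precision Matrix\\ with a Target, and the Limits of Shrinkage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
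\end{center}

\begin{abstract}
We study the estimation of a precision matrix with the help of a target matrix, under the normalized Frobenius loss, when $p/n\to c\in(0,\infty)$. The population spectrum is bounded away from zero and infinity, the data are linear in i.i.d.\ variables with bounded $4+\eps$ moments, and the covariance matrix and the target have a limiting joint law. We compare the local minimax risk at this law, taken over all estimators, with the smallest risk of a shrinkage estimator. By this we mean anything that can be approximated by noncommutative polynomials in the sample covariance matrix and the target, with bounded and possibly oracle coefficients. We prove that the two risks agree for all joint laws if and only if the limiting spectrum of the target is a single point. For every other target their ratio can be arbitrarily small. If the spectral distribution of the target is continuous, we construct joint laws for which consistent estimation is possible, although no shrinkage estimator improves on the identity matrix by more than a prescribed percentage. We also show that consistent estimation is possible at every ratio $c$ exactly when a covering entropy of the joint law vanishes. Finally, we give one bona fide estimator, which is not computationally efficient, that attains the local minimax risk at every joint law.
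\end{abstract}

\section{Introduction}

Portfolio weights, beamformers and discriminant rules are all computed from the inverse $\Sigma^{-1}$ of a covariance matrix. If the dimension $p$ is comparable to the sample size $n$, the sample covariance matrix $S$ is a poor basis for estimating this inverse, and some regularization is needed. When no sparsity or factor structure is assumed, the standard choice is shrinkage.

Shrinkage has developed along two lines. The first keeps the eigenvectors of $S$ and modifies its eigenvalues (see Ledoit and Wolf (2004, 2012), Ledoit and P\'ech\'e (2011)). It has a satisfactory optimality theory. For normal data and a rotation-invariant prior the Bayes rule has this form, so nothing is lost by the restriction (see Bun et al.\ (2016) and, for additive noise, Semerjian (2024)). F\'evrier et al.\ (2024) describe the limiting rule as a conditional expectation in free probability.

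The second line brings in prior information through a target matrix $T$. Bodnar, Gupta and Parolya (2013) found the best linear combination of $T$ with $S^{-1}$ or with the pseudo-inverse $S^+$. Bodnar and Parolya (2024) obtained bona fide versions for $p>n$ under a quadratic loss, and Bodnar, Derumigny and Parolya (2026) introduced polynomial shrinkage of higher order. The simulations in the first of these papers show that a target with the right eigenspaces and wrong eigenvalues can beat the oracle that keeps the sample eigenvectors. The value of a target is therefore not measured by its distance from $\Sigma^{-1}$. That paper leaves open both the explanation of this effect and the choice of the target.

This raises two questions. Which targets make the precision matrix consistently estimable? And does shrinkage, in its most general nonlinear form, extract all the information in a target? The aim of the present paper is to answer both. We replace the usual assumption that $\Sigma$ has a limiting spectral distribution by the assumption that the pair $(\Sigma,T)$ has a limiting joint law $\mu$, and we study the minimax risk near $\mu$. Under the boundedness and moment conditions of Section 2 we obtain the following results.

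\begin{itemize}
\item Consistent estimation is possible at every ratio $c$ if and only if an entropy $\ent(\mu)$ vanishes (Theorem 3.1). For a target with discrete limiting spectrum, this means that $\Sigma$ is asymptotically a function of $T$, as it is in the simulations just mentioned.
\item For every target with a continuous limiting spectral distribution there are joint laws with minimax risk zero at which all shrinkage estimators, even with oracle intensities, are almost useless (Theorem 3.2).
\item Shrinkage is minimax at all joint laws if and only if the target is asymptotically a multiple of the identity. For every other target and every $c$, it loses an arbitrarily large factor at some joint law (Theorem 3.3).
\item One estimator attains the minimax risk at all joint laws without knowing the law (Theorem 4.1).
\end{itemize}

The main results are Theorems 3.2 and 3.3. They show that the optimality theory of the first line does not carry over to the second. A gap between eigenvalue shrinkage and the Bayes rule has been predicted for some denoising problems whose prior singles out a basis (see Barbier et al.\ (2024)). Here the parameter sets are invariant under joint rotations of $\Sigma$ and $T$, and the better estimator is given only the data and the target.

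Several earlier ideas enter the proofs. Theorem 3.1 uses the classical link between metric entropy and minimax risk (see, e.g., Yang and Barron (1999)). The quantity $\ent(\mu)$ is a variant of the 1-bounded entropy of Jung (2007) and Hayes (2018), and our count of almost commuting matrices follows these papers and Voiculescu (1996). The lower bound for shrinkage is a free analogue of the cumulant bound of Schramm and Wein (2022). The closest results known to us are the separation of two notions of free entropy by OpenAI (2026) and its study by Jekel (2026), who bounds free Fisher information in terms of cumulants. These concern a large number of variables. We need two matrices only, with a prescribed spectrum for one of them, sampling noise, and a minimax risk that is exactly zero. The new ingredient is a covariance matrix that commutes with its own conjugate by a unitary function of the target.

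Section 2 fixes the model. Section 3 defines the two risks and states the main results. The bona fide estimator is constructed in Section 4, and Section 5 is a summary. All proofs are in the appendix (Section 6).

\section{Assumptions and notations}

Throughout, $p\to\infty$ and $n=n(p)$ satisfies $p/n\to c\in(0,\infty)$. We omit the index $p$ from matrices and use the following notations.

\begin{itemize}
\item $\Sigma$ is the covariance matrix and $T$ is the target. Both are nonrandom, real and symmetric, and $T$ is known.
\item The data are $Y=\Sigma^{1/2}X$, where $X$ is $p\times n$. We put $W=XX'/n$ and $S=YY'/n=\Sigma^{1/2}W\Sigma^{1/2}$.
\item $\tau_p=p^{-1}\mathrm{tr}$ is the normalized trace, $\|A\|_2=\tau_p(A^*A)^{1/2}$ is the normalized Frobenius norm, and $\|A\|$ is the spectral norm.
\item An estimator is any measurable matrix function $\widehat\Pi$ of $(Y,T)$. Its risk is $\E\|\widehat\Pi-\Sigma^{-1}\|_2^2$.
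\item The \emph{joint law} of $(\Sigma,T)$ is the collection of the numbers $\tau_p(g(\Sigma,T))$, where $g$ runs over the words in two noncommuting letters $x,t$. Joint laws carry the topology of pointwise convergence.
\end{itemize}

We make three assumptions.

\begin{description}
\item[(A1)] The joint law of $(\Sigma,T)$ converges to a limit $\mu$.
\item[(A2)] The entries of $X$ are i.i.d., with a distribution from a fixed family $\cP$ that contains $N(0,1)$. The members of $\cP$ have mean zero, variance one and uniformly bounded moments of some order greater than four. The distribution may change with $p$.
\item[(A3)] $h_0I\le\Sigma\le h_1I$ and $\|T\|\le h_1$ for constants $0<h_0<h_1<\infty$.
\end{description}

For $T=I$, (A1) is the usual convergence of the population spectral distribution. Under (A3) it always holds along subsequences. A \emph{limiting law} is a law $\mu$ that arises from pairs satisfying (A1) and (A3). We write $\nu$ for the corresponding limiting spectral distribution of $T$.

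A limiting law is the joint law of two self-adjoint elements $\sigma,\theta$ of a von Neumann algebra with a faithful normal tracial state $\tau$. There too we write $\|a\|_2=\tau(a^*a)^{1/2}$. Let $w$ be free from this algebra, with the Marchenko--Pastur distribution of mean one and variance $c$, and put
\begin{equation}
s=\sigma^{1/2}w\sigma^{1/2}.
\end{equation}
Then $(\sigma,\theta,s)$ is the limit of $(\Sigma,T,S)$, see Lemma 6.1. We refer to Nica and Speicher (2006) for the background.

\section{Minimax estimation and shrinkage with a target}

\subsection{Two benchmarks}

Let $\mathcal G_d$ be the set of polynomials in $x,t$ of degree at most $d$ whose coefficients have modulus at most $d$.

\begin{definition}
A sequence of random matrices $M$ is a \emph{shrinkage estimator} if for every $\eps>0$ there is $d$ such that
\[
\Prob\Bigl(\min_{g\in\mathcal G_d}\|M-g(S,T)\|_2>\eps\Bigr)\longrightarrow0 .
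\]
\end{definition}

We allow $M$ to depend on $\Sigma$, so oracle intensities are covered. The class is closed under linear combinations with bounded random coefficients. For matrices of bounded norm it is also closed under products and under continuous functions of symmetric matrices. It contains $\alpha S^{-1}+\beta T$ for $c<1$ and $\alpha S^++\beta T$ for $c>1$, with bounded $\alpha,\beta$. It also contains nonlinear shrinkage $f(S)$ with continuous $f$ and, for a well-conditioned positive target, the estimators $(S+\lambda T^{-1})^{-1}$ and $T^{1/2}f(T^{1/2}ST^{1/2})T^{1/2}$. The first benchmark is
\begin{equation}\label{Rsh}
\Rsh(\mu)=\inf_g\|\sigma^{-1}-g(s,\theta)\|_2^2 ,
\end{equation}
where $g$ runs over all polynomials, of any degree.

The second benchmark puts no restriction on the estimator. For a set $\cU$ of joint laws let
\[
r_p(\cU)=\inf_{\widehat\Pi}\ \sup\ \E\|\widehat\Pi-\Sigma^{-1}\|_2^2 .
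\]
The supremum is over the distributions in $\cP$ and over the pairs that satisfy (A3) and have joint law in $\cU$. The \emph{local minimax risk} is
\begin{equation}\label{R}
R(\mu)=\inf_{\cU}\ \limsup_{p\to\infty}r_p(\cU),
\end{equation}
where $\cU$ runs over the neighborhoods of $\mu$. We suppress its dependence on the sequence $n(p)$ and on $h_0,h_1,\cP$.

\begin{proposition}
Let $\mu$ be a limiting law.
\begin{enumerate}
\item[(i)] For every estimator there are pairs and distributions satisfying (A1)--(A3) along which the upper limit of its risk is at least $R(\mu)$.
\item[(ii)] Under (A1)--(A3), the lower limit of the risk of every shrinkage estimator is at least $\Rsh(\mu)$.
\item[(iii)] Shrinkage estimators come arbitrarily close to $\Rsh(\mu)$, and $R(\mu)\le\Rsh(\mu)$.
\end{enumerate}
\end{proposition}

Theorem 4.1 below shows that the bound in (i) is attained. In particular, $R(\mu)=0$ if and only if some estimator is consistent along all sequences satisfying (A1)--(A3).

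\subsection{Targets which permit consistent estimation}

Let $\cC(\cU,T)$ be the set of matrices $\Sigma$ for which $(\Sigma,T)$ satisfies (A3) and has joint law in $\cU$. Let $N(\cC,\eps)$ be the smallest size of an $\eps$-net of $\cC$ for $\|\cdot\|_2$, with points in $\cC$. We define
\begin{equation}
\ent(\mu)=\sup_{\eps>0}\ \inf_{\cU}\ \limsup_{p\to\infty}\ \frac1{p^2}\sup_T\log N(\cC(\cU,T),\eps).
\end{equation}
This number measures how much freedom is left in $\Sigma$ once the target and the joint law are known. It involves neither $c$ nor $\cP$.

\begin{theorem}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If $\ent(\mu)=0$, then $R(\mu)=0$ for every $c\in(0,\infty)$.
\item[(ii)] If $R(\mu)=0$ at the ratio $c$, then $\ent(\mu)\le(2c)^{-1}\log(h_1/h_0)$.
\end{enumerate}
Hence consistent estimation is possible at every ratio if and only if $\ent(\mu)=0$.
\end{theorem}

\begin{corollary}
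Assume (A1)--(A3) and let $\nu$ be purely atomic. Then consistent estimation is possible at every ratio if and only if $\sigma$ is a function of $\theta$.
\end{corollary}

The condition in Corollary 3.1 is what Bodnar, Gupta and Parolya (2013) call knowledge of the spectrum separation. Only the eigenspaces of the target enter it.

If $\nu$ has no atoms, many more laws have entropy zero. In this case $\ent(\mu)$ is the real version of the 1-bounded entropy $h$ of the von Neumann algebra generated by $\sigma$ and $\theta$ (see Hayes (2018)). Real symmetric matrices are Hermitian, and Hermitian matrices are real symmetric matrices of twice the size, so $h/4\le\ent(\mu)\le h$. The criterion then depends on this algebra alone. We do not use this identification in the proofs.

\subsection{Suboptimality of shrinkage}

In the next two theorems the targets are given in advance. They form any sequence of real symmetric matrices of bounded norm with limiting spectral distribution $\nu$.

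\begin{theorem}
Suppose that there is a compact interval $J$ with $\nu(J)>0$ which contains no atom of $\nu$. For every $c_0>0$ and $\eps\in(0,1)$ there are covariance matrices with spectrum in $[1/2,3/2]$ such that (A1) holds and, under (A2) and for every $c\ge c_0$,
\begin{equation}
R(\mu)=0,\qquad \Rsh(\mu)\ge(1-\eps)\,\|\sigma^{-1}-1\|_2^2>0 .
\end{equation}
\end{theorem}

The quantity $\|\sigma^{-1}-1\|_2^2$ is the limiting loss of the identity matrix, which ignores both the data and the target. Shrinkage removes at most the fraction $\eps$ of this loss, while the minimax estimator removes all of it.

The construction is as follows. A function of the target is a unitary matrix $U$ with evenly spread eigenvalues. We take $\Sigma=I+\delta Z$, where $Z$ asymptotically commutes with $UZU^*$ and satisfies no further relation. This one relation leaves only $\exp(o(p^2))$ candidates for $Z$, and $np$ observed numbers suffice to choose among them. On the other hand, among the conjugates $U^jZU^{-j}$ only neighbors commute. Their joint free cumulants therefore grow at most exponentially with the order. For small $\delta$ this keeps $Z$ almost orthogonal to every polynomial in $S$ and $T$.

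\begin{theorem}
Assume (A2) and let $c\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\nu$ is a point mass, then $R(\mu)=\Rsh(\mu)$ whenever (A1) and (A3) hold.
\item[(ii)] If $\nu$ is not a point mass, then for every $\eps>0$ there are constants $h_0,h_1$ and covariance matrices satisfying (A1) and (A3) such that
\[
\Rsh(\mu)>0\qquad\text{and}\qquad R(\mu)\le\eps\,\Rsh(\mu).
\]
\end{enumerate}
\end{theorem}

Part (i) is the familiar optimality of eigenvalue shrinkage in the present formulation. Part (ii) applies already to a target with two distinct eigenvalues. Its proof adds to $\Sigma$ a large eigenvalue whose eigenspace is easy to estimate. The angles between this eigenspace and a spectral subspace of $T$ then serve as a new target with continuous spectrum. The condition number in this construction grows as $\eps\to0$.

\section{Estimation of unknown parameters}

The estimators behind (\ref{R}) may depend on $\mu$. We now remove this dependence. For words $g$ in $x,t$ define matrices $M_g$ by $M_1=I$, $M_{tg}=TM_g$ and
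\begin{equation}\label{rec}
M_{xg}=SM_g-\frac pn\sum_{g=g_0xg_1}\tau_p(M_{xg_0})\,M_{xg_1}.
\end{equation}
The sum is over the occurrences of $x$ in $g$. For example, $M_{xx}=S^2-(p/n)\tau_p(S)S$. The statistic $\tau_p(M_g)$ estimates $\tau_p(g(\Sigma,T))$. For related estimators of the moments of $\Sigma$ alone, see Kong and Valiant (2017).

Enumerate the words as $g^{(1)},g^{(2)},\dots$, and put $\widehat m_j=\tau_p(M_{g^{(j)}})$. For an integer $k$ and $i\in\mathbb Z^k$ let
\[
\phi_i(m)=\prod_{j=1}^k\bigl(1-|km_j-i_j|\bigr)_+ .
\]
These weights sum to one. Let $\cU_i$ be the set of joint laws whose $j$th moment is within $1/k$ of $i_j/k$ for all $j\le k$. Let $\widehat\Pi_i$ be a symmetric estimator with spectrum in $[1/h_1,1/h_0]$ whose maximal risk on $\cU_i$ is at most $r_p(\cU_i)+1/p$. If no pair has its law in $\cU_i$, take $\widehat\Pi_i=I/h_0$. Define
\begin{equation}\label{bona}
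\widehat\Pi_*=\sum_{i\in\mathbb Z^k}\phi_i(\widehat m)\,\widehat\Pi_i .
\end{equation}

\begin{theorem}
There is a sequence $k=k(p)\to\infty$, depending only on the sample sizes and on $h_0,h_1,\cP$, such that for every limiting law $\mu$ and under (A1)--(A3),
\[
\limsup_{p\to\infty}\E\|\widehat\Pi_*-\Sigma^{-1}\|_2^2\le R(\mu).
\]
\end{theorem}

Thus $\widehat\Pi_*$ is asymptotically at least as good as every shrinkage estimator, at every limiting law. It is consistent whenever $\ent(\mu)=0$, and it realizes the gaps in Theorems 3.2 and 3.3. Theorem 4.1 is an existence result: we have no efficient way to compute (\ref{bona}), and we obtain no rate of convergence.

\section{Summary}

Under (A1)--(A3) we have compared shrinkage towards a target with the best possible use of that target. The two agree at all joint laws only when the target is asymptotically a multiple of the identity. For every other target there are laws at which shrinkage loses an arbitrarily large factor, and for a target with continuous spectrum it can miss a consistently estimable matrix almost entirely. The laws that permit consistent estimation at all ratios are those of entropy zero, and the local minimax risk can be attained without knowing the law.

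The laws in Theorems 3.2 and 3.3 are specially constructed, and we do not claim that they are typical of applications. It remains open whether an algorithm running in polynomial time can be consistent in the setting of Theorem 3.2.

\section{Appendix}

We use the following remark without further mention. If a quantity tends to zero along every sequence of pairs whose dimensions tend to infinity and whose laws tend to $\mu$, then it is uniformly small on a small neighborhood of $\mu$ for all large $p$.

The first lemma collects standard facts. It also holds along subsequences.

\begin{lemma}
Assume (A2).
\begin{enumerate}
\item[(a)] $\|W\|=O_P(1)$ uniformly over $\cP$. For every $\eta>0$ there is $K$ such that, for every distribution in $\cP$, there is a matrix $\widetilde X$ with i.i.d.\ standardized entries bounded by $K$ for which $\widetilde W=\widetilde X\widetilde X'/n$ satisfies $\Prob(\|W-\widetilde W\|>\eta)\le\eta$.
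\item[(b)] Under (A1) and (A3), the mixed moments of $(\Sigma^{1/2},T,W)$ converge in probability to those of $(\sigma^{1/2},\theta,w)$.
\item[(c)] Let a family of matrices of norm $O_P(1)$ converge in $*$-moments in probability, and let $A$ be a normal member with limit $a$. Let $f$ be a bounded Borel function, continuous almost everywhere for the distribution of $a$. Then $f(A)$ can be approximated in $\|\cdot\|_2$ by fixed polynomials in $A,A^*$, and the convergence persists when $f(A)$ is added to the family, with limit $f(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lata{\l}a (2005), a $p\times n$ matrix with i.i.d.\ centered entries $\xi$ has expected norm at most $C(\sqrt n+\sqrt p)(\E\xi^4)^{1/4}$. Let $\widetilde X$ be obtained by truncating and standardizing the entries of $X$. The fourth moment of the entries of $X-\widetilde X$ tends to zero, uniformly over $\cP$, as the truncation level grows. This gives (a).

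By (a), it suffices to prove (b) for bounded entries. Wigner matrices with such entries are asymptotically free from bounded deterministic matrices (Anderson et al.\ (2010), Theorem 5.4.5). Taking $X$ as an off-diagonal block, we see that the limit exists and is the same as for normal entries. In the normal case $W$ is orthogonally invariant, hence asymptotically free from deterministic matrices (Collins and \'Sniady (2006)).

For (c), choose a polynomial $g$ such that, on a large compact set, $|f-g|$ is dominated by a continuous function of small $L^2$ norm for the distribution of $a$.
\end{proof}

\noindent\textbf{Proof of Proposition 3.1.}
(i) Let $\cU_j$ be a decreasing base of neighborhoods of $\mu$. Choose $p_1<p_2<\cdots$ with $r_{p_j}(\cU_j)>R(\mu)-1/j$. In dimension $p_j$ choose a pair with law in $\cU_j$, and a distribution, at which the given estimator has risk above $R(\mu)-1/j$. In the other dimensions use any sequence satisfying (A1)--(A3).

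(ii) By Lemma 6.1, $\|\Sigma^{-1}-g(S,T)\|_2\to\|\sigma^{-1}-g(s,\theta)\|_2$ in probability, uniformly over $g\in\mathcal G_d$. So for every $\eps>0$ we have $\|M-\Sigma^{-1}\|_2\ge\Rsh(\mu)^{1/2}-2\eps$ with probability tending to one.

(iii) Let $g$ nearly attain (\ref{Rsh}). Project $g(S,T)$ onto the convex set of real symmetric matrices with spectrum in $[1/h_1,1/h_0]$. That is, take its real symmetric part and clip the eigenvalues. The result is a shrinkage estimator whose loss is bounded and no larger than that of $g(S,T)$. Now apply (i). \qed

\medskip
The next lemma turns zero entropy into a uniform law of large numbers.

\begin{lemma}
Let $\ent(\mu)=0$ and $\eta>0$. There is a closed neighborhood $\cU$ of $\mu$ such that for all large $p$, all $T$, all $\Sigma\in\cC(\cU,T)$ and all distributions in $\cP$,
\[
\Prob\Bigl(\sup_{A\in\cC(\cU,T)}\bigl|\tau_p\bigl((A-\Sigma)(S-\Sigma)\bigr)\bigr|>\eta\Bigr)\le\eta .
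\]
\end{lemma}

\begin{proof}
The trace equals $\tau_p(A^\circ(W-I))$, where $A^\circ=\Sigma^{1/2}(A-\Sigma)\Sigma^{1/2}$ has norm at most $h_1^2$. By Lemma 6.1(a), we may replace $W$ by $\widetilde W$ with an error of at most $\eta/3$, outside an event of probability $\eta/3$. Since $\|\widetilde W\|=O_P(1)$, there is $\eps>0$, independent of $\cU$, such that passing to an $\eps$-net has the same cost.

For fixed $A$, the variable $np\,\tau_p(A^\circ\widetilde W)$ is a quadratic form in $np$ independent bounded variables. Its matrix has norm at most $h_1^2$ and squared Frobenius norm at most $nph_1^4$. The Hanson--Wright inequality (Rudelson and Vershynin (2013)) gives
\[
\Prob\bigl(|\tau_p(A^\circ(\widetilde W-I))|>\eta/3\bigr)\le2e^{-2\kappa p^2},
\]
where $\kappa>0$ depends only on $\eta,K,c,h_1$. Choose $\cU$ so that the nets have at most $e^{\kappa p^2}$ points for large $p$, and take a union bound.
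\end{proof}

\noindent\textbf{Proof of Theorem 3.1.}
(i) Take $\cU$ from Lemma 6.2 and let $\widehat A$ be a measurable minimizer of $\|A-S\|_2$ over the compact set $\cC(\cU,T)$. If $\Sigma\in\cC(\cU,T)$, then with probability at least $1-\eta$,
\[
\|\widehat A-\Sigma\|_2^2\le2\tau_p\bigl((\widehat A-\Sigma)(S-\Sigma)\bigr)\le2\eta .
\]
Moreover $\|\widehat A^{-1}-\Sigma^{-1}\|_2\le h_0^{-2}\|\widehat A-\Sigma\|_2$, and the loss is bounded. Hence $R(\mu)=O(\eta)$ for every $\eta>0$.

(ii) Fix $\eps,\eta>0$ and choose $\cU$ with $r_p(\cU)<\eta$ for large $p$. Projecting a nearly minimax estimator as above and inverting it, we get $\widehat\Sigma$ with $\E\|\widehat\Sigma-\Sigma\|_2^2\le h_1^4\eta$ on $\cU$. Fix $T$ and a maximal $\eps$-separated subset of $\cC(\cU,T)$. Its size $N$ is at least $N(\cC(\cU,T),\eps)$. If $\Sigma$ lies in this subset, the point nearest to $\widehat\Sigma$ differs from $\Sigma$ with probability at most $4h_1^4\eta/\eps^2$.

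For normal data, the Kullback--Leibler divergence of the sample from a sample with covariance $h_1I$ is at most $\frac12np\log(h_1/h_0)$. Fano's inequality yields
\[
(1-4h_1^4\eta/\eps^2)\log N\le\tfrac12np\log(h_1/h_0)+\log2 .
\]
Divide by $p^2$, let $p\to\infty$ and then $\eta\to0$, and take the supremum over $\eps$. \qed

\medskip
\noindent\textbf{Proof of Corollary 3.1.}
If $\sigma$ is a function of $\theta$, then $\|\sigma-g(\theta)\|_2<\eps$ for some polynomial $g$. So $\cC(\cU,T)$ has diameter at most $2\eps$ for small $\cU$, and $\ent(\mu)=0$.

Otherwise $\theta$ has an eigenprojection $e$ with $b=\min_\lambda\|(\sigma-\lambda)e\|_2>0$. Take pairs converging to $\mu$. Move the eigenvalues of $T$ that lie in a slowly shrinking interval around the corresponding atom onto that atom. The limit is unchanged, and the resulting eigenprojection $P$ converges jointly to $e$. Let $O$ be a Haar rotation of the range of $P$, extended by the identity. Then $O\Sigma O'\in\cC(\cU,T)$ for every $\cU$ and large $p$.

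The mean of $O\Sigma O'$ has the form $\lambda P+(I-P)\Sigma(I-P)$. Hence $\E\|O\Sigma O'-A\|_2^2\ge b^2-o(1)$ for every $A$. The map $O\mapsto\|O\Sigma O'-A\|_2$ is $2h_1p^{-1/2}$-Lipschitz for the unnormalized Frobenius norm. By concentration on the special orthogonal group (Anderson et al.\ (2010), Theorem 4.4.27), every ball of radius $b/2$ has probability at most $e^{-\kappa p^2}$ for some $\kappa>0$. Thus $\ent(\mu)\ge\kappa$, and Theorem 3.1 applies. \qed

\medskip
We turn to the lower bound for shrinkage. Let $(\cN,\tau)$ be a tracial von Neumann algebra containing $\sigma\ge h_0>0$ and a unital $*$-subalgebra $\cB$, and let $w$ be free from $\cN$. Write $\cB\langle x\rangle$ for the polynomials in $x$ with coefficients in $\cB$. For a monomial $g=b_0xb_1\cdots xb_r$ put
\[
\partial^kg=\sum_{g=g_0xg_1\cdots xg_k}g_0(\sigma)\otimes\cdots\otimes g_k(\sigma)\ \in L^2(\cN)^{\otimes(k+1)},
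\]
where the sum is over all choices of $k$ occurrences of $x$. Define $\widehat g$ by $\widehat1=1$, $\widehat{bg}=b\,\widehat g$ and
\begin{equation}\label{hat}
\widehat{xg}=s\,\widehat g-c\sum_{g=g_0xg_1}\tau(\sigma g_0(\sigma))\,\widehat{xg_1},
\end{equation}
and extend both definitions linearly.

\begin{lemma}
Every polynomial in $s$ with coefficients in $\cB$ has the form $\widehat g$. For all $g\in\cB\langle x\rangle$ and $a\in\cN$,
\[
\tau(a\widehat g)=\tau(a\,g(\sigma)),\qquad
\|\widehat g\|_2^2\ge\sum_{k\ge0}(ch_0^2)^k\|\partial^kg\|_2^2 .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\widehat g$ equals $g(s)$ plus terms of lower degree.

We use a Fock space model (cf.\ Shlyakhtenko (1997)). Let $\mathcal F=\bigoplus_{k\ge0}L^2(\cN)^{\otimes(k+1)}$, with the inner product on level $k$ multiplied by $c^k$. Let $\Omega$ be the vector $1$ on level zero. Let $\cN$ act on the first factor from the left, and put $\ell\xi=1\otimes\xi$. Then $\ell^*$ vanishes on level zero and $\ell^*a\ell=c\,\tau(a)$ for $a\in\cN$.

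In the state given by $\Omega$, the operator $\ell$ is $*$-free from $\cN$. Indeed, the centered polynomials in $\ell,\ell^*$ are spanned by the $\ell^i\ell^{*j}$ with $i+j>0$. An alternating product of these with centered elements of $\cN$ either contains a factor $\ell^*a\ell=0$, or has every $\ell$ to the left of every $\ell^*$. In both cases its expectation vanishes. Since $\ell/\sqrt c$ is a shift, $(1+\ell)(1+\ell^*)$ has the Marchenko--Pastur distribution. We may therefore take this operator as $w$.

Put $\ell_\sigma=\sigma^{1/2}\ell\sigma^{1/2}$ and $\tilde\sigma=\sigma+\ell_\sigma$. Then
\[
s=\tilde\sigma(1+\sigma^{-1}\ell_\sigma^*),\qquad \sigma^{-1}\ell_\sigma^*a\ell_\sigma=c\,\tau(\sigma a).
\]
For a monomial $g$, expansion at the first occurrence of $\ell_\sigma$ gives
\[
g(\tilde\sigma)\Omega=g(\sigma)\Omega+\sum_{g=g_0xg_1}g_0(\sigma)\ell_\sigma g_1(\tilde\sigma)\Omega .
\]
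Therefore
\[
s\,g(\tilde\sigma)\Omega=\tilde\sigma g(\tilde\sigma)\Omega+c\sum_{g=g_0xg_1}\tau(\sigma g_0(\sigma))\,\tilde\sigma g_1(\tilde\sigma)\Omega .
\]
Comparing with (\ref{hat}), we get $\widehat g\,\Omega=g(\tilde\sigma)\Omega$ by induction. The component of this vector on level zero is $g(\sigma)$, which proves the identity. Its component on level $k$ is $\partial^kg$ with a factor $\sigma^{1/2}$ inserted on both sides of each tensor sign. Each of these $2k$ factors multiplies the squared norm by at least $h_0$, which proves the inequality.
\end{proof}

We now describe the algebra behind the examples. Let $G$ be the group with generators $y_j$, $j\in\mathbb Z$, and relations $y_jy_{j+1}=y_{j+1}y_j$. Let $\Gamma=G\rtimes\mathbb Z$, where the generator $u$ of $\mathbb Z$ acts by $uy_ju^{-1}=y_{j+1}$. Let $\cL$ be the group von Neumann algebra of $\Gamma$, with its trace $\varphi$, and let $\cL_u$ be the von Neumann subalgebra generated by $u$. Write $u=\exp(2\pi\mathrm i\omega)$, where $\omega\in\cL_u$ is uniformly distributed on $[0,1]$. Choose a continuous real function $f$ on the circle such that $z_j=f(y_j)$ is a standard semicircular element. Then $z_j=u^jz_0u^{-j}$ and $\|z_j\|=2$.

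The $z_j$ are independent in the sense of graph products, so their moments are given by the following formula (M{\l}otkowski (2004), Speicher and Wysocza\'nski (2016)). Give position $i$ the label $j_i$. Call a pairing of $\{0,\dots,r\}$ \emph{allowed} if paired positions have equal labels and crossing pairs have labels that differ by exactly one. Then
\begin{equation}\label{wick}
\varphi(z_{j_0}z_{j_1}\cdots z_{j_r})=\text{the number of allowed pairings}.
\end{equation}

\begin{lemma}
Let $\theta\in\cB\subset\cN$, and let $e\in\cB$ be a projection of trace $\rho>0$. Suppose that $(e\cN e,\rho^{-1}\tau)$ is identified with $(\cL,\varphi)$ in such a way that $e\cB e=\cL_u$, and let $z\in e\cN e$ correspond to $z_0$. Let $\sigma=\sigma_0+\delta z$, where $\sigma_0\in\cB$, $\sigma_0\ge1$, $\sigma_0e=e$ and $0<\delta\le1/4$. If $\gamma=4096\,\delta^2/(c\rho)\le1/2$, then
\[
\Rsh^{1/2}\ge\delta\sqrt\rho\,\bigl(\sqrt{1-2\gamma}-4\delta\bigr).
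\]
\end{lemma}

\begin{proof}
\emph{Step 1: connected pairings.} A pairing is connected if the graph whose vertices are its pairs and whose edges are its crossings is connected. For $j=(j_1,\dots,j_k)\in\mathbb Z^k$ let $\chi_k(j)$ be the number of connected allowed pairings for the labels $0,j_1,\dots,j_k$. It vanishes unless $k+1=2m$ is even.

Pairs whose labels have the same parity do not cross. So the pairing is determined once we know, for each position, the parity of its label and whether it opens or closes its pair. This leaves at most $4^{2m}$ pairings. Given the pairing, the labels are determined by $m-1$ signs along a spanning tree of the crossing graph. Hence
\begin{equation}\label{count}
\Bigl(\sum_j\chi_k(j)^2\Bigr)^{1/2}\le\sum_j\chi_k(j)\le32^m\le32^k .
\end{equation}

\emph{Step 2: an expansion in $\cL$.} Let $g=b_0z_0b_1\cdots z_0b_r$ with $b_i\in\cL_u$. We claim that
\begin{equation}\label{expand}
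\varphi(z_0g)=\sum_{k\ge1}\ \sum_{g=g_0z_0g_1\cdots z_0g_k}\ \sum_{j\in\mathbb Z^k}\chi_k(j)\prod_{i=0}^k\varphi\bigl(u^{j_i}g_iu^{-j_{i+1}}\bigr),
\end{equation}
with $j_0=j_{k+1}=0$. All sums are finite, and both sides are linear and $\|\cdot\|_2$-continuous in each $b_i$. So we may take $b_i=u^{m_i}$. With $d_i=m_0+\dots+m_{i-1}$ we then have $g=z_{d_1}\cdots z_{d_r}u^{d_{r+1}}$. A product of $z_j$'s times $u^d$ has trace zero unless $d=0$. Thus both sides vanish unless $d_{r+1}=0$.

In that case apply (\ref{wick}) to $z_0z_{d_1}\cdots z_{d_r}$. Sort the pairings by the set of positions $\{0<i_1<\dots<i_k\}$ covered by the connected component of position $0$. Every other pair lies within one gap of this set, because otherwise it would cross the component. The set therefore contributes $\chi_k(d_{i_1},\dots,d_{i_k})$ times the product of the traces of the gaps. This is the corresponding term of (\ref{expand}), in which only $j=(d_{i_1},\dots,d_{i_k})$ survives.

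\emph{Step 3: the correlation bound.} Let $g\in\cB\langle x\rangle$ and substitute $x=\sigma_0+\delta z$. Since $z=eze$, every coefficient $b$ in $\tau(z\,g(\sigma))$ may be replaced by $ebe\in\cL_u$. Differentiating $k$ times in $z$ gives $\delta^k\partial^kg$. So (\ref{expand}) expresses $\rho^{-1}\tau(z\,g(\sigma))$ as the sum over $k\ge1$ of the inner products, in $L^2(\cL,\varphi)^{\otimes(k+1)}$, of $\delta^k\partial^kg$, compressed by $e$ in every factor, with
\[
\sum_j\chi_k(j)\,u^{j_1}\otimes u^{j_2-j_1}\otimes\cdots\otimes u^{-j_k}.
\]
The tensors in this sum are orthonormal, so its norm is at most $32^k$ by (\ref{count}). Compression maps $L^2(\cN,\tau)$ to $L^2(\cL,\varphi)$ with norm at most $\rho^{-1/2}$. Since $\sigma\ge1/2$, Lemma 6.3 and the Cauchy--Schwarz inequality give
\[
|\tau(z\widehat g)|\le\sqrt\rho\sum_{k\ge1}\Bigl(\frac{32\delta}{\sqrt\rho}\Bigr)^k\|\partial^kg\|_2
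\le\sqrt\rho\,\Bigl(\sum_{k\ge1}\gamma^k\Bigr)^{1/2}\|\widehat g\|_2\le\sqrt{2\gamma\rho}\,\|\widehat g\|_2 .
\]
As $\|z\|_2^2=\rho$, the distance from $z$ to the polynomials in $s$ with coefficients in $\cB$ is at least $\sqrt{\rho(1-2\gamma)}$. Finally,
\begin{equation}\label{inverse}
\sigma^{-1}=\sigma_0^{-1}-\delta z+\delta^2z^2(1+\delta z)^{-1}.
\end{equation}
The first term lies in $\cB$, and the last has $\|\cdot\|_2$-norm at most $4\delta^2\sqrt\rho$.
\end{proof}

For the entropy bound, let $D$ be the $q\times q$ diagonal matrix of the semicircle quantiles, and let $D_1$ be the diagonal matrix of the $q$th roots of unity.

\begin{lemma}
For all $\eps,\kappa\in(0,1)$ there is $\eta(\eps,\kappa)\in(0,\eps)$ with the following property for all large $q$. If $M$ is unitarily conjugate to $D$ or $D_1$, then
\[
\{A\in\mathbb C^{q\times q}:\ \|A\|_2\le2,\ \|AM-MA\|_2\le\eta(\eps,\kappa)\}
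\]
is a union of at most $e^{\kappa q^2}$ sets of diameter at most $\eps$.
\end{lemma}

\begin{proof}
We may take $M$ diagonal. Consider the matrices with $A_{ij}=0$ whenever $|M_{ii}-M_{jj}|>\lambda$. Both limiting distributions have bounded densities, so this subspace has real dimension at most $C\lambda q^2$ for large $q$. Its ball of radius two has an $\eps/4$-net with at most $(17/\eps)^{C\lambda q^2}$ points. A matrix with $\|A\|_2\le2$ and $\|AM-MA\|_2\le\eta$ lies within $\eta/\lambda$ of this ball. Choose $\lambda$ small and $\eta=\lambda\eps/4$.
\end{proof}

\noindent\textbf{Proof of Theorem 3.2.}
\emph{Step 1: the law.} Put $\rho=\nu(J)$. Let $F$ be the distribution function of $\nu(\cdot\mid J)$, which is continuous, and let $F^{-1}$ be its quantile function. Let $\cN=\cL\oplus L^\infty(\nu|_{J^c})$, with trace $\rho\varphi$ on the first summand, and set
\begin{equation}\label{law1}
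\theta=F^{-1}(\omega)\oplus\mathrm{id},\qquad z=z_0\oplus0,\qquad\sigma=1+\delta z,\qquad0<\delta\le1/4 .
\end{equation}
Then $\theta$ has distribution $\nu$, the unit of $\cL$ is $e=1_J(\theta)$, and $u=e\exp(2\pi\mathrm iF(\theta))$.

\emph{Step 2: it is a limiting law.} Finitely many of the $y_j$ generate a right-angled Artin group, which is residually finite. Soficity passes to increasing unions and to extensions with amenable quotient (Elek and Szab\'o (2006)). So $\Gamma$ is sofic, and $(y_0,u)$ is a limit in $*$-moments of pairs of permutation matrices. Lemma 6.1(c), with diagonal matrices for the second summand, gives Hermitian pairs converging to $(\sigma,\theta)$.

The anti-automorphism of $\Gamma$ given by $y_j\mapsto y_{-j}$ and $u\mapsto u$ induces a trace-preserving anti-automorphism of $\cN$ that fixes $\sigma$ and $\theta$. A word in $\sigma,\theta$ therefore has the same trace as its adjoint, so all moments are real. Regarding $\mathbb C^q$ as $\mathbb R^{2q}$, we get real symmetric pairs with the same limit. Repeating blocks and padding produces all dimensions. Two bounded sequences of symmetric matrices with the same limiting spectral distribution are orthogonally conjugate up to $o(1)$ in $\|\cdot\|_2$. Hence the targets can be taken to be the prescribed ones.

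\emph{Step 3: the entropy vanishes.} Fix $\eps_0,\kappa\in(0,1)$ and put $\eps_{i+1}=\eta(\eps_i,\kappa)$ for $i=0,1,2$. Given $T$, let $q$ be the rank of $1_J(T)$, and identify its complexified range with $\mathbb C^q$. On this space let $U$ be a unitary conjugate of $D_1$ nearest to $\exp(2\pi\mathrm iF(T))$. It depends only on $T$.

In the limit, $(\sigma-1)/\delta$ is supported on $e$, is semicircular there, and commutes with its conjugate by $u$. So if $\cU$ is small and $p$ is large, every $\Sigma\in\cC(\cU,T)$ lies within $\eps_0$ of a matrix $I+\delta VDV^*$, where $V$ is a unitary on $\mathbb C^q$ with
\begin{equation}\label{comm}
\bigl\|[D,\widetilde UD\widetilde U^*]\bigr\|_2\le\eps_3,\qquad\widetilde U=V^*UV .
\end{equation}
Norms on $\mathbb C^q$ are normalized by $q$. We partition the unitaries $V$ satisfying (\ref{comm}) three times, each time by Lemma 6.5 and into at most $e^{\kappa q^2}$ parts.

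First, (\ref{comm}) gives parts on which $\widetilde UD\widetilde U^*$ has diameter at most $\eps_2$. Fix $V_0$ in one part. For every $V$ in that part,
\[
\|[\widetilde U_0^*\widetilde U,D]\|_2=\|\widetilde UD\widetilde U^*-\widetilde U_0D\widetilde U_0^*\|_2\le\eps_2 .
\]
So the part splits into subparts on which $\widetilde U$ has diameter at most $\eps_1$. Fix $V_1$ in one subpart. For every $V$ in that subpart,
\[
\|[VV_1^*,U]\|_2=\|V_1^*UV_1-V^*UV\|_2\le\eps_1 .
\]
So the subpart splits into sets on which $V$ has diameter at most $\eps_0$.

It follows that $\cC(\cU,T)$ is covered by $e^{3\kappa p^2}$ sets of diameter at most $4\delta\eps_0+2\eps_0\le3\eps_0$. Since $\kappa$ and $\eps_0$ are arbitrary, $\ent(\mu)=0$. By Theorem 3.1, $R(\mu)=0$ for every $c$.

\emph{Step 4: shrinkage.} Lemma 6.4 applies with $\cB=\cL_u\oplus L^\infty(\nu|_{J^c})$ and $\sigma_0=1$. For $c\ge c_0$ we have $\gamma\le4096\delta^2/(c_0\rho)$. By (\ref{inverse}), $0<\|\sigma^{-1}-1\|_2\le\delta\sqrt\rho(1+4\delta)$. Hence
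\[
\frac{\Rsh(\mu)^{1/2}}{\|\sigma^{-1}-1\|_2}\ge\frac{\sqrt{1-2\gamma}-4\delta}{1+4\delta},
\]
and the right side tends to one as $\delta\to0$, uniformly in $c\ge c_0$. \qed

\medskip
\noindent\textbf{Proof of Theorem 3.3(i).}
By Proposition 3.1(iii), it suffices to prove $R(\mu)\ge\Rsh(\mu)$. Take normal data, a target that is exactly a multiple of $I$, and matrices $\Sigma$ satisfying (A1). All rotations $O\Sigma O'$ have the same joint law with the target. Under the Haar prior on them, the Bayes estimator is
\[
M=-\frac2n\nabla\Phi(S),\qquad\Phi(S)=\log\int\exp\Bigl(-\frac n2\mathrm{tr}(O\Sigma^{-1}O'S)\Bigr)dO .
\]
It is equivariant, so its Bayes risk equals its risk at $\Sigma$. The function $\Phi$ is convex and orthogonally invariant. Hence $M=f_p(S)$ for a random nonincreasing function $f_p$ with values in $[1/h_1,1/h_0]$.

The distribution of $s$ has no atoms in $(0,\infty)$ and has mass $(1-1/c)_+$ at zero (Silverstein and Choi (1995)). Partition $(0,\infty)$ into finitely many intervals of mass less than $\eta$. By monotonicity, $M$ is within $\sqrt\eta/h_0+o_P(1)$ of a bounded linear combination of the corresponding spectral projections of $S$ and of $1_{\{0\}}(S)$. The kernel of $S$ has dimension $(p-n)_+$, which matches the mass at zero. So $1_{\{0\}}(S)$ is close in $\|\cdot\|_2$ to $1_{(-\infty,\lambda]}(S)$ for small $\lambda>0$. By Lemma 6.1(c), all these projections can be approximated by polynomials in $S$. Thus $M$ is a shrinkage estimator, and by Proposition 3.1(ii) the Bayes risk is at least $\Rsh(\mu)-o(1)$. \qed

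\medskip
\noindent\textbf{Proof of Theorem 3.3(ii).}
\emph{Step 1: the law.} Choose $t_0$ that is not an atom of $\nu$ and has positive $\nu$-mass on both sides. Let $\nu_-,\nu_+$ be the conditional distributions on the two sides, with quantile functions $F_-^{-1},F_+^{-1}$. Let $\rho>0$ be smaller than both masses, with $c\rho\le1/72$. Put
\[
\cN=M_2(\cL)\oplus L^\infty(\nu-\rho\nu_--\rho\nu_+),
\]
with trace $\rho\,(\mathrm{tr}\otimes\varphi)$ on the first summand. Let $\cB$ be the subalgebra obtained by replacing $\cL$ with $\cL_u$. The element
\[
\theta=\mathrm{diag}\bigl(F_-^{-1}(\omega),F_+^{-1}(\omega)\bigr)\oplus\mathrm{id}\in\cB
\]
has distribution $\nu$. With $\alpha=(1+2\omega)/4$, define in the first summand
\[
O=\begin{pmatrix}\sqrt\alpha&-\sqrt{1-\alpha}\\ \sqrt{1-\alpha}&\sqrt\alpha\end{pmatrix}
\]
and
\[
e=O\,\mathrm{diag}(1,0)O^*,\qquad v=O\,\mathrm{diag}(0,1)O^*,\qquad z=O\,\mathrm{diag}(z_0,0)O^* .
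\]
Let $\delta^2=2^{-14}c\rho$. For a large $L$, to be chosen below, put
\[
\sigma_1=1+\delta z,\qquad\sigma=\sigma_1+(L-1)v .
\]
The joint law $\mu$ of $(\sigma,\theta)$ is a limiting law with $h_0=1/2$, $h_1=L$ and the prescribed targets. This follows as in Step 2 of the proof of Theorem 3.2, with the anti-automorphism combined with transposition on $M_2$. Lemma 6.4 applies with $\sigma_0=1+(L-1)v$ and $\gamma=1/4$. For every $L$ it gives
\begin{equation}\label{low}
\Rsh(\mu)\ge\delta^2\rho/4=2^{-16}c\rho^2 .
\end{equation}

Define the derived target $\theta_1=(1-v)1_{(-\infty,t_0)}(\theta)(1-v)$. On the range of $e$ it equals $O\,\mathrm{diag}(\alpha,0)O^*$, and on the complement it is a projection. So the joint law $\mu_1$ of $(\sigma_1,\theta_1)$ is of the form (\ref{law1}) with $J=[1/4,3/4]$ and $e=1_J(\theta_1)$. It does not depend on $L$, and $\ent(\mu_1)=0$. For $\mu_1$ we use the bounds $1/2$ and $3/2$ in (A3).

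\emph{Step 2: removing the large eigenvalue.} The compression of $w$ by $e+v$ has the Marchenko--Pastur distribution of variance $2c\rho$. Hence
\[
\|(e+v)(w-1)(e+v)\|\le3\sqrt{2c\rho}\le1/2 .
\]
Put $s_1=\sigma_1^{1/2}w\sigma_1^{1/2}$. Then $vs_1v=vwv\ge v/2$ and $\|es_1v\|^2\le27c\rho$. Taking the inverse on the range of $v$, let
\[
H=(1-v)\bigl(1-s_1v(vs_1v)^{-1}v\bigr),\qquad s_2=Hs_1 .
\]
This is the Schur complement of $vs_1v$ in $s_1$. It satisfies $s_2v=0$, $0\le s_2\le s_1$ and
\begin{equation}\label{schur}
\|e(s_2-s_1)e\|_2\le54\,c\rho^{3/2}.
\end{equation}

Let $\Lambda=1-v+L^{-1/2}v$, so that $s=\Lambda^{-1}s_1\Lambda^{-1}$. As $L\to\infty$, we have $s/L\to vs_1v$ in norm. Hence $L/4$ lies outside the spectrum of $s$ for large $L$, and the projection $\pi_L=1_{(-\infty,L/4]}(s)$ tends to $1-v$ in norm. Also $H\Lambda\to1-v$ in norm. Since $s_2\Lambda^{-1}=s_2$,
\[
s_2\pi_L=Hs_1\Lambda^{-1}\pi_L=H\Lambda\,s\pi_L=(1+H\Lambda-\pi_L)\,s\pi_L .
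\]
We conclude that
\begin{equation}\label{Llimit}
\|\pi_L-(1-v)\|\to0,\qquad\|s\pi_L-s_2\|\to0\qquad\text{as }L\to\infty .
\end{equation}

\emph{Step 3: the estimator.} Fix $\eta\in(0,1)$. Let $\cU_1$ be a neighborhood of $\mu_1$ as in Lemma 6.2. Shrink it so that, for large $p$, every pair $(A,T_1)$ with law in $\cU_1$ satisfies
\begin{equation}\label{support}
\|(A-I)-E(A-I)E\|_2\le\eta,\qquad E=1_J(T_1).
\end{equation}
Mixed moments are Lipschitz for $\|\cdot\|_2$ on matrices of bounded norm. So there are closed neighborhoods $\cU_3\subset\cU_2\subset\cU_1$ of $\mu_1$ and a number $\beta>0$ such that
\begin{equation}\label{nest}
\cC(\cU_3,T_1)\subset\cC(\cU_2,\widehat T)\subset\cC(\cU_1,T_1)
\end{equation}
whenever $\|T_1\|,\|\widehat T\|\le1$ and $\|\widehat T-T_1\|_2\le\beta$. None of these choices involves $L$. Now take $L>2/\eta$ so large that both norms in (\ref{Llimit}) are less than $\min(\eta,\beta/3)$.

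From the data and the target compute
\[
Q=1_{(-\infty,L/4]}(S),\qquad\widehat T=Q\,1_{(-\infty,t_0)}(T)\,Q .
\]
Let $\widehat A$ minimize $\|A-SQ\|_2$ over $\cC(\cU_2,\widehat T)$, with $\widehat A=I$ if this set is empty. The estimator is $\widehat\Pi=\widehat A^{-1}-(I-Q)$.

\emph{Step 4: its risk.} Consider any pairs and distributions satisfying (A1)--(A3) with limit $\mu$. Let $\psi$ be continuous, with values in $[1/2,3/2]$, equal to the identity on that interval and to $1$ at $L$. Define
\[
V=1_{(2,\infty)}(\Sigma),\quad\Sigma_1=\psi(\Sigma),\quad T_1=(I-V)1_{(-\infty,t_0)}(T)(I-V),\quad E=1_J(T_1),
\]
which are nonrandom, and let $S_1=\Sigma_1^{1/2}W\Sigma_1^{1/2}$. By Lemma 6.1, the matrices $V,\Sigma_1,T_1,E,S_1,Q$ converge, jointly with $\Sigma,T,S$, to $v,\sigma_1,\theta_1,e,s_1,\pi_L$. By (\ref{schur}) and (\ref{Llimit}), with probability tending to one,
\[
\|\widehat T-T_1\|_2\le\beta,\qquad\|E(SQ-S_1)E\|_2\le54c\rho^{3/2}+\eta,\qquad\|SQ-S_1\|_2\le C_1,
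\]
where $C_1$ depends only on $c$. On this event (\ref{nest}) gives $\Sigma_1\in\cC(\cU_2,\widehat T)$ and $\widehat A\in\cC(\cU_1,T_1)$ for large $p$.

Put $\Delta=\widehat A-\Sigma_1$. By (\ref{support}), $\|\Delta-E\Delta E\|_2\le2\eta$. The definition of $\widehat A$ and Lemma 6.2 show that, with probability at least $1-\eta-o(1)$,
\begin{align*}
\|\Delta\|_2^2&\le2\tau_p\bigl(\Delta(S_1-\Sigma_1)\bigr)+2\tau_p\bigl(\Delta(SQ-S_1)\bigr)\\
&\le2\eta+2\|\Delta\|_2\bigl(54c\rho^{3/2}+\eta\bigr)+4C_1\eta .
\end{align*}
Since $\sigma^{-1}=\sigma_1^{-1}-v+v/L$, we also have $\|\widehat\Pi-\Sigma^{-1}\|_2\le4\|\Delta\|_2+2\eta+o_P(1)$. The loss is at most $25$. Proposition 3.1(i) therefore gives
\[
R(\mu)\le Cc^2\rho^3+C_2\eta,
\]
where $C$ is an absolute constant and $C_2$ depends only on $c$. Take $\eta\le c^2\rho^3/C_2$. By (\ref{low}),
\[
R(\mu)\le2^{16}(C+1)\,c\rho\,\Rsh(\mu),
\]
and $\rho$ can be chosen arbitrarily small. \qed

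\medskip
\noindent\textbf{Proof of Theorem 4.1.}
Put $m_j=\tau_p(g^{(j)}(\Sigma,T))$. Suppose that the joint laws converge along a subsequence. Apply Lemma 6.3 with $\cB$ generated by $\theta$. It gives $\tau(\widehat g)=\tau(g(\sigma,\theta))$ for every word $g$. By induction on the length of $g$ and Lemma 6.1, the recursion (\ref{rec}) converges to (\ref{hat}), and so $\widehat m_j-m_j\to0$ in probability. Every sequence of pairs satisfying (A3) has such a subsequence. Hence, for each $j$, the convergence is uniform over these pairs and over $\cP$.

The weights satisfy
\[
\Delta_k:=\sum_i|\phi_i(\widehat m)-\phi_i(m)|\le\min\Bigl(2,\ 2k\sum_{j\le k}|\widehat m_j-m_j|\Bigr).
\]
So we can choose $k(p)\to\infty$ such that $\E\Delta_{k(p)}\to0$ uniformly. The loss is convex, and the loss of each $\widehat\Pi_i$ is at most $h_0^{-2}$. If $\phi_i(m)>0$, the true joint law lies in $\cU_i$. Therefore
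\[
\E\|\widehat\Pi_*-\Sigma^{-1}\|_2^2\le\sum_{i:\,\phi_i(m)>0}\phi_i(m)\bigl(r_p(\cU_i)+1/p\bigr)+h_0^{-2}\,\E\Delta_{k(p)} .
\]
Let $\cU$ be a neighborhood of $\mu$. By (A1) and $k(p)\to\infty$, all the sets $\cU_i$ in this sum are contained in $\cU$ for large $p$. The risk is thus at most $r_p(\cU)+o(1)$. Take the upper limit in $p$ and then the infimum over $\cU$. \qed

\section*{References}
\begin{small}
\begin{description}\setlength{\itemsep}{0pt}
\item Anderson, G.W., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.
\item Barbier, J., Camilli, F., Ko, J. and Okajima, K. (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.
\item Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.
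\item Bodnar, T., Gupta, A.K. and Parolya, N. (2013). Optimal linear shrinkage estimator for large dimensional precision matrix. arXiv:1308.0931.
\item Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: asymptotic properties of large dimensional Moore--Penrose and ridge-type inverses with applications. arXiv:2403.15792.
\item Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant estimator for general noisy matrices. \emph{IEEE Trans. Inform. Theory} 62, 7475--7490.
\item Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 773--795.
\item Elek, G. and Szab\'o, E. (2006). On sofic groups. \emph{J. Group Theory} 9, 161--171.
\item F\'evrier, M., Nica, A. and Szpojankowski, K. (2024). Free denoising via overlap measures and c-freeness techniques. arXiv:2412.20792.
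\item Hayes, B. (2018). 1-bounded entropy and regularity problems in von Neumann algebras. \emph{Int. Math. Res. Not.} 2018, 57--137.
\item Jekel, D. (2026). On counterexamples to the unification of free entropy. arXiv:2610.27243.
\item Jung, K. (2007). Strongly 1-bounded von Neumann algebras. \emph{Geom. Funct. Anal.} 17, 1180--1200.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\item Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 1273--1282.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 233--264.
\item Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88, 365--411.
\item Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{Ann. Statist.} 40, 1024--1060.
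\item M{\l}otkowski, W. (2004). $\Lambda$-free probability. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 7, 27--41.
\item Nica, A. and Speicher, R. (2006). \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press.
\item OpenAI (2026). A finite-entropy separation of microstates and nonmicrostates free entropy. Preprint, github.com/openai/math.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\item Schramm, T. and Wein, A.S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 1833--1858.
\item Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.
\item Shlyakhtenko, D. (1997). Free quasi-free states. \emph{Pacific J. Math.} 177, 329--368.
\item Silverstein, J.W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 295--309.
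\item Speicher, R. and Wysocza\'nski, J. (2016). Mixtures of classical and free independence. \emph{Arch. Math.} 107, 445--453.
\item Voiculescu, D. (1996). The analogues of entropy and of Fisher's information measure in free probability theory III: the absence of Cartan subalgebras. \emph{Geom. Funct. Anal.} 6, 172--199.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\end{description}
\end{small}

\end{document}
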